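# Attention-Seeking Neurons Perform Dropout: The Exact Equilibrium and a Sharp Depth Limit for Learning in a Multi-Agent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons that selfishly enlarge their outgoing weights have been proposed as a decentralized route to error-backpropagation. The equilibrium argument behind this proposal assumes that a neuron cannot influence the signal it receives from the next layer. We remove that assumption and solve the game exactly, at every width and depth, for ReLU networks with squared loss and a quadratic cost of effort. In the unique small-step equilibrium, each layer descends the loss under dropout at rate one half, applied with frozen gates to that layer and all later hidden layers.

We then determine when this equilibrium learns. With $H$ Gaussian hidden layers of width $n$ and a fixed input dimension, every equilibrium trajectory has negligible output for almost all of a time interval of length $2^{H-o(H)}/n$, whatever the data. Backpropagation needs only polynomial width and time. The threshold is sharp: in a single setting, the neurons fit the data at depth $(1-\kappa)\log_2 n$ and fail at depth $(1+\kappa)\log_2 n$. We also find the optimal lower bound on the long-run loss that holds for every initialization.

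## 1 Introduction

Error-backpropagation trains very deep networks by imposing one loss on all of their units. It has long been hoped that the same learning could emerge from units that each pursue a local goal. The test for any such goal is whether it survives depth.

A natural candidate is *attention*, the norm of a neuron's outgoing weights. Soltani Moakhar et al. (2023) show that greedy attention-seeking neurons follow BackMAN, a rescaled form of backpropagation, and that suitable step lengths turn it into backpropagation itself. Their theorem assumes that the signal in the next layer does not depend on the neuron's own move.

In market terms, a neuron sells its activation, the backward signal is the price, and the assumption makes every neuron a price taker. However, a neuron that supplies more of a useful feature reduces the error, and so lowers its own price. This effect has the same order in the step size as the direct gain. A rational neuron therefore holds back, and its suppliers face a demand that is already distorted. We ask whether a deep network can learn when these distortions accumulate.

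We make four contributions. First, we solve the game: **attention-seeking neurons perform dropout**, although the network contains no noise (Theorems 3.1 and 3.2). Second, we show that in the long run they recover at most the fraction $\prod_l n_l/(n_l+1)$ of the target, where $n_l$ are the widths (Theorem 4.1). Third, and mainly, we prove that from Gaussian weights they need **exponential width or exponential time** (Theorem 4.2). Fourth, we prove a converse that places the critical depth at $\log_2 n$ (Theorem 4.3).

## 2 Related Work

**Outgoing weights as utility**: Lewis and Harris (2014) use outgoing weights to estimate a neuron's worth. The closest earlier theory, besides BackMAN, is Weight Maximization (Chung, 2022). Chung derives the analogue of our recursion (3) for stochastic units, notes that it involves high-order derivatives, and bounds its bias by the squared weight norms. Chung (2023) removes the bias with a reward that is no longer attention. Chung and Du (2026) observe that the plain rule collapses in deep networks, and stabilize it with bipolar units, normalization and noise control. To our knowledge, neither a closed-form solution for deep ReLU regression nor a lower bound on learning time was known. Our obstruction is present with deterministic units and full batches.

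**Chains of markets**: Compounding markups go back to Spengler (1950). The product $\prod_l n_l/(n_l+1)$ is familiar from serial Cournot markets with a single good (Corbett and Karmarkar, 2001). Here the goods differ between neurons and the supply network is itself learned.

**Dropout**: Mianjy and Arora (2019) expand the dropout penalty of a deep linear network over subsets of layers. We use this expansion, and the inequality behind Theorem 4.1 is a per-sample version of their lower bound. The growth of dropout noise with depth, for a fixed input at initialization, is also known (Schoenholz et al., 2017; Pretorius et al., 2018). Our task is to show that learning cannot remove this growth for an exponentially long time.

**Random ReLU networks**: Allen-Zhu et al. (2019) prove polynomial-time convergence of gradient descent, using perturbation bounds at fixed inputs. Dirksen et al. (2025) bound Lipschitz constants at initialization. We need bounds that hold for all $n$-dimensional activations and all small weight perturbations at once. We borrow the sign-symmetry count of Wendel (1962) and Cover (1965), the coin-flip model of gates (Hanin and Nica, 2020), and the split into spread and nearly sparse vectors (Rudelson and Vershynin, 2008). Hanin and Rolnick (2019) give a related count of activation patterns.

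## 3 Method

Section 3.1 defines the game. Section 3.2 gives an update rule, Section 3.3 identifies it with dropout, and Section 3.4 shows that it is the only equilibrium. All proofs are in Appendix A.

### 3.1 Setting

**Notation**: We consider a ReLU network without biases, with $H$ hidden layers of widths $n_1,\dots,n_H$. For a sample $(x,y)$,
$$a_0=x,\qquad z_l=W_la_{l-1},\qquad a_l=(z_l)_+=D_lz_l,\qquad f=z_{H+1}.$$
The diagonal matrix $D_l$ holds the *gates* $\mathbb 1[z_{l,i}>0]$. We write $\mathbb E_s$ for the average over a finite dataset and set
$$\ell=\tfrac12\mathbb E_s\|y-f\|^2,\qquad \ell_0=\tfrac12\mathbb E_s\|y\|^2,\qquad F=\mathbb E_s\|f\|^2 .$$
Thus $\ell_0$ is the loss of the zero predictor. Norms without a subscript are Euclidean or operator norms, and $\operatorname{diag}M$ is the diagonal part of $M$.

**Setup**: Neuron $i$ of layer $l$ controls row $i$ of $W_l$. If it is hidden, its attention is $\|W_{l+1}e_i\|$. Suppose all neurons follow a rule $W\mapsto W+hV(W)$, except that one neuron takes a step $b$ in one round. Let $W'$ be the weights after that round, and let $W''=W'+hV(W')$. The deviating neuron's payoff is
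$$\tfrac12\|W''_{l+1}e_i\|^2-\tfrac12\|b\|^2\quad\text{(hidden neuron)},\qquad -h\,\ell(W')-\tfrac12\|b\|^2\quad\text{(output neuron)}.$$

We work on an open set where the gates are constant. Steps satisfy $\|b\|\le\alpha$, with $\alpha$ small enough to remain in that set. A smooth field $V$ is a *small-step equilibrium* if, at every $W$ and for every neuron, every best response satisfies $b/h\to V_{l,i}(W)$ as $h\to0$.

**Assumptions**: As in Soltani Moakhar et al. (2023), neurons are rational and greedy, moves are simultaneous, and batches are full. We make two changes. We drop price taking, and we let a cost of effort determine the step length.

With price taking, this cost gives BackMAN with all scaling factors equal to one, which is exactly backpropagation. Hence every departure from backpropagation below is caused by a neuron's influence on its own signal. We do not treat the variant in which every step has the same prescribed length.

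### 3.2 Equilibrium Algorithm

For each sample, put $A_l=W_{l+1}D_l$ and $J_{H+1}=K_{H+1}=I$. For $l=H,\dots,1$, compute
$$J_l=J_{l+1}A_l,\qquad K_l=A_l^\top K_{l+1}A_l+\operatorname{diag}\big(A_l^\top K_{l+1}A_l\big).\tag{1}$$
The signals and updates are
$$g_l=J_l^\top y-K_lz_l,\qquad V_l=\mathbb E_s\,g_la_{l-1}^\top\qquad(1\le l\le H+1).\tag{2}$$
Deleting the diagonal term in (1) gives backpropagation. That term doubles the trace at every layer.

### 3.3 Relation to Gradient Descent

Freeze the gates at their present values. Multiply each activation in layers $l,\dots,H$ by an independent variable that is uniform on $\{0,2\}$, and let $\ell^{(l)}$ be the expected loss. In particular, $\ell^{(H+1)}=\ell$.

**Theorem 3.1.** *For every layer, $V_l=-\nabla_{W_l}\ell^{(l)}$.*

Each layer thus descends a different objective. The last layer sees the true loss, while the first sees dropout in all $H$ hidden layers.

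### 3.4 Nash Equilibrium

**Theorem 3.2.** *For all widths, depths and datasets, the field (2) is the unique small-step equilibrium on every open set where the gates are constant.*

The field jumps when a gate changes. We therefore call an absolutely continuous curve $W(t)$ a *trajectory* if, for almost every $t$, its velocity lies in the convex hull of the limit values of $V$ at $W(t)$. Trajectories exist for all time from every initial point. The results below hold for all of them, so no tie-breaking rule is needed.

## 4 Depth Analysis

Write $\mathcal E=\|W_1(0)\|_F^2$. Our first bound holds for any initialization and any amount of training.

**Theorem 4.1.** *Let $\Gamma=\prod_{l=1}^H(1+1/n_l)$. Every trajectory satisfies, for all $T>0$,*
$$\Big(\frac1T\int_0^TF\,dt\Big)^{1/2}\le\frac{\sqrt{2\ell_0}}{\Gamma}+\sqrt{\frac{\mathcal E}{2\Gamma T}}.$$
*Consequently,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\ell\,dt\ge\Big(1-\frac1\Gamma\Big)^2\ell_0 .$$
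*For all hidden widths, equality holds in the last bound for some trajectory that starts with zero loss and has $\ell_0>0$.*

This excludes learning when the depth far exceeds the width. From random weights, learning breaks down much earlier.

**Theorem 4.2.** *For each $\rho\in(1,2)$ there are $c,C>0$ with the following property. Let all hidden widths equal $n$, and let $W_2(0),\dots,W_H(0)$ have independent $N(0,2/n)$ entries. With probability at least $1-CHe^{-cn}$, the following holds for all datasets with $\|y\|\le1$, all choices of $W_1(0)$ and $W_{H+1}(0)$, and all trajectories. If*
$$T:=e^{-C(1+\mathcal E)}\,\frac{\rho^H}{n}\ge1,\qquad\text{then}\qquad\int_0^TF\,dt\le\frac1T .$$

Since $\ell\ge\ell_0-\sqrt F$, the loss is at least $\ell_0-T^{-1/4}$ throughout $[0,T]$, outside a set of times of measure at most $T^{-1/2}$. The first and last layers may depend on the random ones. So even a network that starts with a perfect fit loses it almost at once.

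The dependence on $\mathcal E$ restricts the scale of the first layer. If that layer also has $N(0,2/n)$ entries and the input dimension is $d$, then $\mathcal E\approx2d$, which costs $O(d)$ layers.

Allen-Zhu et al. (2019, Theorem 1) use these same hidden layers with a Gaussian output layer. For $m$ unit inputs at mutual distance at least $\delta$, they show that gradient descent on the square layers reaches loss $\varepsilon$ with width $\mathrm{poly}(m,H,1/\delta)$ in $\mathrm{poly}(m,H,1/\delta)\log(1/\varepsilon)$ steps. Theorem 4.2 therefore separates the equilibrium from backpropagation exponentially.

Finally, both sides of the threshold occur in one setting. We scale the inputs so that preactivations have order one.

**Theorem 4.3.** *Fix $\kappa\in(0,1)$, distinct unit vectors $u_1,\dots,u_m\in\mathbb R^d$, and labels of norm at most one. Use the inputs $x_s=\sqrt n\,u_s$ and $H\ge3$ hidden layers of width $n$. Let $W_1(0),\dots,W_H(0)$ have independent $N(0,2/n)$ entries, and let $W_{H+1}(0)=0$. With probability tending to one as $n\to\infty$, every trajectory satisfies:*

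1. *If $H\le(1-\kappa)\log_2n$, then $\ell\le n^{-2}$ at all times $t\in[1,n^{\kappa/20}]$.*
2. *If $H\ge(1+\kappa)\log_2n$, then $\int_0^{n^{\kappa/2}}F\,dt\le n^{-\kappa/2}$.*

The proof of Theorem 4.2 is an accounting argument. The first layer's squared norm pays for the markups of all layers. We show that a layer still close to its random start can move only when a markup is paid. Hence only $O(1+\mathcal E)$ hidden layers can change appreciably, and the others keep doubling the distortion.

## 5 Conclusion

Once neurons account for their effect on their own signal, seeking attention produces dropout. The distortion doubles at each random layer, and efficient learning stops at depth $\log_2n$. This does not conflict with the experiments on BackMAN, which run the price-taking rule. It shows that, in the game studied here, price taking is what allows that rule to scale. Prescribed step lengths, other losses and far-sighted neurons are outside our results.

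## A Theoretical Parts

### A.1 Relation to Gradient Descent and Nash Equilibrium

For each sample, define
$$M_l=W_{l+1}^\top K_{l+1}W_{l+1},\qquad Q_l=z_l^\top K_lz_l,\qquad \Delta_l=Q_l-Q_{l+1}.$$
We call $\Delta_l$ the *markup* of layer $l$. Let $P=\mathbb E_s\langle y,f\rangle$.

**Proof of Theorem 3.1.** A diagonal mask $\Xi$ with independent uniform $\{0,2\}$ entries has $\mathbb E\,\Xi=I$ and $\mathbb E\,\Xi M\Xi=M+\operatorname{diag}M$. By backward induction, the masked output has mean $J_lz_l$ and mean squared norm $z_l^\top K_lz_l$. Hence
$$\ell^{(l)}=\ell_0+\mathbb E_s\big[\tfrac12z_l^\top K_lz_l-y^\top J_lz_l\big].$$
With frozen gates, $J_l$ and $K_l$ do not depend on $W_l$. Differentiation gives (2). ∎

**Proof of Theorem 3.2.** Let $V$ be any smooth field, and put $R_{l,i}=\langle W_{l+1}e_i,V_{l+1}e_i\rangle$. The column $W'_{l+1}e_i$ does not depend on $b$. So a hidden neuron's payoff is a constant plus
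$$hR_{l,i}(W')-\tfrac12\|b\|^2+O(h^2),$$
where the remainder is $O(h^2)$ in $C^1$.

For small $h$, every maximizer is interior and equals $h\nabla_{l,i}R_{l,i}(W)+O(h^2)$. Here $\nabla_{l,i}$ is the gradient in row $i$ of $W_l$. The same argument applies to output neurons. Thus $V$ is an equilibrium if and only if
$$V_{H+1}=-\nabla_{W_{H+1}}\ell,\qquad V_{l,i}=\nabla_{l,i}R_{l,i}\quad(l\le H).\tag{3}$$

These equations determine $V$ from the last layer backward, and (2) holds for $l=H+1$. If it holds for $l+1$, then
$$R_{l,i}=\mathbb E_s\,a_{l,i}\big(W_{l+1}^\top J_{l+1}^\top y-M_la_l\big)_i .$$
The neuron's weights enter only through $a_{l,i}$. The derivative of the summand in that variable is
$$\big(W_{l+1}^\top J_{l+1}^\top y-(M_l+\operatorname{diag}M_l)a_l\big)_i .$$
Multiplying by $(D_l)_{ii}a_{l-1}^\top$ gives (2) for $l$. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *For $l\le H$,*
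$$K_l\succeq\tfrac12\operatorname{diag}K_l,\qquad K_l\succeq J_l^\top J_l,\qquad \Delta_l=\sum_i(M_l)_{ii}a_{l,i}^2\ge\frac{Q_{l+1}}{n_l}.$$
*For all $l$, $\langle W_l,V_l\rangle=P-\mathbb E_sQ_l$.*

*Proof.* The matrix inequalities and the formula for $\Delta_l$ follow from (1). For $M\succeq0$ of size $n$, Cauchy–Schwarz gives $a^\top Ma\le n\sum_iM_{ii}a_i^2$. Finally, $g_l^\top z_l=\langle y,f\rangle-Q_l$. ∎

**Passing to trajectories.** For a velocity $v$ at $W$, define $\bar Q_l=P-\langle W_l,v_l\rangle$ and $\bar\Delta_l=\bar Q_l-\bar Q_{l+1}$. These are affine in $v$, and they equal the sample averages when $v=V(W)$.

Suppose an inequality is convex in $v$, continuous in $(W,v)$, and valid for $v=V(W)$ on an open set. It survives limits and convex combinations, so it holds almost everywhere along trajectories in that set. In particular,
$$\tfrac12\tfrac{d}{dt}\|W_l\|_F^2=P-\bar Q_l,\qquad\bar\Delta_l\ge0,\qquad\bar Q_{H+1}=F,\qquad\bar Q_1\ge\Gamma F.\tag{4}$$

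The defining inclusion is upper semicontinuous with nonempty compact convex values, so it has local solutions (Filippov, 1988, §7). They are global because $P-\bar Q_l\le P-F\le\ell_0/2$.

**Proof of Theorem 4.1.** Let $u^2=T^{-1}\int_0^TF$. Integrating (4) for $l=1$ and using Cauchy–Schwarz gives
$$\Gamma u^2\le\sqrt{2\ell_0}\,u+\mathcal E/(2T).$$
This yields the first bound. The triangle inequality yields the second.

For equality, take one scalar sample $x=y=1$. Let $W_l=s_l\mathbf 1\mathbf 1^\top/\sqrt{n_ln_{l-1}}$ with $s_l(0)=1$ and $n_0=n_{H+1}=1$. Symmetry preserves this form. With $\Gamma_l=\prod_{j=l}^H(1+1/n_j)$, we have $f=\prod_ls_l$ and $Q_l=\Gamma_lf^2$. Therefore
$$\tfrac12\tfrac d{dt}s_l^2=f(1-\Gamma_lf),\qquad\dot f=f^2\sum_l\frac{1-\Gamma_lf}{s_l^2}.$$
So $f$ stays in $[1/\Gamma,1]$, all $s_l$ stay positive, and $s_1\le1$. For $l\ge2$, the difference $s_l^2-s_1^2$ grows at least linearly. Hence $\dot f\le-f^2(\Gamma f-1)+o(1)$, and $f\to1/\Gamma$. ∎

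### A.3 Networks Near a Random Initialization

Let $G_l=W_l(0)$ for $2\le l\le H$, and let $G,G'$ be independent matrices with the same law. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cn}$. Constants never depend on $n$, $H$ or the data, and we may assume that $n$ is large. Requiring such events at every layer gives probability at least $1-CHe^{-cn}$.

We use three standard facts. Throughout, $\chi$ is a standard Gaussian vector.

**(F1)** W.h.p., $\|G\|\le3$.

**(F2)** For $\chi\in\mathbb R^k$,
$$\Pr(\|\chi\|\le t\sqrt n)\le e^{n/2}\,\mathbb Ee^{-\|\chi\|^2/2t^2}\le e^{n/2}t^k.$$
By a union bound, each $\theta>0$ has a $\beta(\theta)\in(0,1)$ such that, w.h.p., any $\theta n$ entries of any row or column of $G$ have norm at least $2\beta(\theta)$.

**(F3)** (Gordon, 1988, with Gaussian concentration.) Let $U,Y$ be sets of unit vectors, and let $w(U)=\mathbb E\sup_{u\in U}\langle\chi,u\rangle$ denote Gaussian width. With probability at least $1-e^{-t^2/2}$,
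$$\inf_{u\in U}\sup_{v\in Y}\langle v,Gu\rangle\ge\sqrt{2/n}\,\big(w(Y)-w(U)-t\big).$$
The unit vectors of $\mathbb R^j\times\mathbb R_+^k$ have width $\sqrt{j+k/2}+O(1)$.

We need a weak notion of distance that tolerates a few arbitrary rows. Define
$$\Psi(W-G)=\sum_i\min\big(\|\text{row}_i(W-G)\|^2,\,1/n\big).$$
Call row $i$ *light* if $\|\text{row}_i(W-G)\|^2<1/n$. If $\Psi\le\delta^2$, then at most $\delta^2n$ rows are not light, and the light rows of $W-G$ have Frobenius norm at most $\delta$.

Call a unit vector *spread* if at least $\theta_0n$ of its squared coordinates are at least $\theta_0/n$. Every other unit vector is within $\sqrt{\theta_0}$ of a $\theta_0n$-sparse vector of norm at most one. We fix $\theta_0$ so small that the non-spread unit vectors have width at most $\sqrt n/2$.

The first lemma shows that a layer fed by another nearly random layer cannot be silenced.

**Lemma A.2.** *There is an absolute $\gamma\in(0,1)$ such that the following holds w.h.p. Suppose $\Psi(W-G)\le\gamma^2$ and $\Psi(W'-G')\le\gamma^2$. Let $u$ be a unit vector that is either not spread, or a positive multiple of $(Wa)_+$ for some $a\ge0$. Then $\|(W'u)_+\|\ge\gamma$, and $(W'u)_i>0$ for at least $\gamma n$ light rows of $W'$.*

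*Proof.* **Step 1: reachable directions have smaller width than the orthant.** Let $U$ be the set of normalized nonzero vectors $(Wa)_+$ with $a\ge0$ and $\Psi(W-G)\le\delta^2$. Take $\chi$ independent of $G$, and put $\hat\chi=\chi_+/\|\chi_+\|$.

For $I\subset[n]$, let $Y_I$ consist of the unit vectors that are supported on $I$, orthogonal to $\hat\chi$, and nonnegative wherever $\chi_i\le0$. W.h.p., $\chi$ has at least $0.49n$ positive entries. Then $w(Y_I)\ge0.85\sqrt n$ whenever $|I|\ge0.99n$. The nonnegative unit vectors have width at most $\sqrt{n/2}$.

Apply (F3) given $\chi$, and take a union bound over $I$. For a small absolute $\nu>0$, w.h.p.,
$$\sup_{v\in Y_I}\langle v,Ga\rangle\ge0.1\quad\text{and}\quad\|\hat\chi_I\|\ge\tfrac12\tag{5}$$
for all unit $a\ge0$ and all $|I|\ge(1-\nu)n$. By (F2), we can choose $\delta\le1/200$ with $\delta^2\le\nu/2$ such that, w.h.p., any $\nu n/2$ positive entries of $\hat\chi$ have norm greater than $\delta$.

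Suppose that a point of $U$ is within $\delta$ of $\hat\chi$. Write it as $z_+/t$, where $z=Wa$, $\|a\|=1$ and $t=\|z_+\|$. Fewer than $\nu n/2$ indices have $\chi_i>0\ge z_i$. Remove them from the light rows to get a set $I$ with $|I|\ge(1-\nu)n$.

Now $\|(z-Ga)_I\|\le\delta$ and $t(\frac12-\delta)\le\|z_I\|\le4$, so $t\le9$. Every $v\in Y_I$ is nonnegative where $z$ is negative. Therefore
$$\langle v,Ga\rangle\le\delta+\langle v,z_+\rangle=\delta+\langle v,z_+-t\hat\chi\rangle\le10\delta,$$
which contradicts (5).

By Fubini's theorem and Markov's inequality, w.h.p. over $G$, the vector $\hat\chi$ is within $\delta$ of $U$ with exponentially small conditional probability. For $u\in U$,
$$\langle\chi,u\rangle\le\|\chi_+\|\big(1-\tfrac12\|u-\hat\chi\|^2\big).$$
Hence $w(U)\le(1-\delta^2/3)\sqrt{n/2}$. The non-spread vectors obey the same bound.

**Step 2: the next layer responds.** Condition on $G$. Apply (F3) to $G'$, with $Y$ the nonnegative unit vectors supported on $I$. If $\gamma$ is small enough in terms of $\delta$, a union bound gives, w.h.p.,
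$$\|((G'u)_+)_I\|\ge\delta^2/8\ge2\gamma$$
for all $|I|\ge(1-2\gamma)n$ and all $u$ in either set.

Taking $I$ to be the light rows of $W'$ proves the first claim. If the second failed, the light rows with $(W'u)_i\le0$ would form an admissible $I$ on which this norm is at most $\gamma$. ∎

For $2\le k<H$ and $\epsilon\le\min(\gamma,\beta(\gamma))$, define the open sets
$$\mathcal O_k=\big\{W:\ \Psi(W_k-G_k)<\epsilon^2,\quad\|W_j-G_j\|_F<\epsilon\ \text{ for }k<j\le H\big\}.$$
They increase with $k$. They place no condition on the layers below $k$ or on the output layer.

Put $\tau_l=\operatorname{tr}K_l/n$ and $\Phi_{q,p}=A_{q-1}\cdots A_p$, with $\Phi_{p,p}=I$. Let $W\in\mathcal O_k$, and take any input with $a_k\ne0$. Lemma A.2 gives
$$\|a_l\|\ge\gamma\|a_{l-1}\|,\qquad\operatorname{tr}D_l\ge\gamma n\qquad(k<l\le H).\tag{6}$$
For $k<l<H$, we also have
$$\|A_l\|\le4,\qquad\|K_l\|\le32\|K_{l+1}\|,\qquad\beta(\gamma)^2\tau_{l+1}\le\tau_l\le32\tau_{l+1}.\tag{7}$$
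The lower bound uses $K_{l+1}\succeq\frac12\operatorname{diag}K_{l+1}$ and (F2) for the rows of $A_l$. The upper bounds also hold for $l=k$.

We improve (7) over longer stretches. Fix $B\ge64$, and put $L=e^{C_0\sqrt B}$ and $\zeta=(2L)^{-B}$. A *run* $A_l,\dots,A_{l+B-1}$ with $l+B\le H$ is *good* if every product $\Phi_{q,p}$ with $l\le p<q\le l+B$ satisfies three conditions:

- its squared operator norm is at most $L$;
- every row has squared norm within $1/B$ of one;
- every column $v$ has $\sum_j(v_j^2-\mu/n)_+\le\zeta$.

The run is *very good* if these conditions hold with $L/2$, $1/(2B)$ and $\zeta/2$. Among factors of norm at most 4, a sufficiently small perturbation of a very good run is good. The tolerance is in operator norm and does not depend on $n$.

**Lemma A.3.** *There are an absolute $C_0$ and a constant $\mu=\mu(B)$ such that:*

1. *If $A_p=G_{p+1}D_p$ and the gates are independent fair coins, then the run is very good w.h.p.*
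2. *Every good run satisfies*
$$2^{B-3}\tau_{l+B}\le\tau_l\le3L\,2^B\tau_{l+B},\qquad\|K_l\|\le(B+2)L^2\|K_{l+B}\|+C_B\tau_{l+B}.$$

*Proof.* **Part 1.** For a fixed unit $u$, the quantity $\|\Phi_{q,p}^\top u\|^2$ is distributed as a product of $q-p$ independent copies of $X=\frac2n\sum_iD_{ii}\chi_i^2$. Bernstein's inequality gives the row condition.

For $0\le t\le1/8$,
$$\mathbb EX^{tn}\le\mathbb Ee^{tn(X-1)}\le e^{Ct^2n}.$$
Take $t=B^{-1/2}$. For a large absolute $C'$, the product exceeds $e^{C'\sqrt B}$ with probability at most $e^{-3n}$. A $\frac12$-net of size $5^n$ gives the norm condition.

Given the gates and the earlier matrices, a column of $\Phi_{q,p}$ has independent centered Gaussian entries. Their variance is at most $2L/n$ when $\|\Phi_{q-1,p}\|^2\le L$. Choose $\mu$ with $\mathbb E(2L\chi_1^2-\mu)_+\le\zeta/4$, and apply Bernstein's inequality again.

**Part 2.** Write $K=K_{l+B}$. Expanding (1) expresses $K_l$ as a sum of $2^B$ positive semidefinite terms. Each term corresponds to the set $S$ of layers at which the diagonal is taken. The set $S$ cuts the run into at most $B$ nonempty products.

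The trace of a term is $\operatorname{tr}(K\Sigma_S)$. Here $\Sigma_S$ is obtained from $I$ by applying these products forward, as $\Sigma\mapsto\Phi\Sigma\Phi^\top$, and taking the diagonal at each cut. By the row condition, all diagonal entries along the way lie in $[1/4,3]$. Thus $\|\Sigma_S\|\le3L$. Since $K\succeq\frac12\operatorname{diag}K$,
$$\tfrac18\operatorname{tr}K\le\operatorname{tr}(K\Sigma_S)\le3L\operatorname{tr}K.$$

For the norm, each of the $B+1$ terms with $|S|\le1$ is at most $L^2\|K\|$. If $|S|\ge2$, consider the product between the two highest cuts. Its columns satisfy
$$v^\top\Lambda v\le\zeta\|\Lambda\|+\mu\operatorname{tr}\Lambda/n$$
for every diagonal $\Lambda\succeq0$. So the term has norm at most $L^B(\zeta\|K\|+\mu\tau_{l+B})$. Summing over $S$ finishes the proof. ∎

Actual gates are not coin flips, because the lower layers may steer them. The next lemma shows that they cannot steer many runs at once.

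**Lemma A.4.** *For each $B\ge64$ and $\eta>0$, there are $N$ and $\epsilon_0>0$ such that the following holds with probability at least $1-CHe^{-cn}$. Suppose $\epsilon\le\epsilon_0$, $W\in\mathcal O_k$, $a_k\ne0$ and $k<l\le H-NB$. Then at most $\eta N$ of the $N$ successive disjoint runs starting at $l$ fail to be good.*

*Proof.* Fix $l$ and put $B'=NB$. For an arbitrary gate pattern $D=(D_l,\dots,D_{l+B'-1})$ and $x\in\mathbb R^n$, define
$$\tilde z_l=x,\qquad\tilde z_{p+1}=G_{p+1}D_p\tilde z_p.$$
Let $\tilde z$ concatenate $\tilde z_{l+1},\dots,\tilde z_{l+B'-1}$. It is linear in $x$. Call $D$ *feasible* if, for some $x$, all but at most $2n$ coordinates of $\tilde z$ have the strict sign prescribed by $D$.

**Step 1: every actual pattern is feasible.** Put $r=\gamma^{B'}/8$. For $\delta\le r$, take a net of the unit sphere with mesh $\delta/(B'4^{B'})$ and size at most $(C_{B'}/\delta)^n$.

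Fix $D$, a net point $x$, and a set $I$ of $2n$ coordinates. Applying (F2) conditionally, one layer at a time, gives
$$\Pr\big(\|D_p\tilde z_p\|\ge r\text{ for all }p,\ \ \|\tilde z_I\|\le\delta\big)\le e^{nB'/2}(\delta/r)^{2n}.$$
The union over $D$, $x$ and $I$ has probability at most $(C'_{B'}\delta)^n$. Choose $\delta$ so that this is at most $e^{-n}$, and exclude that event.

Now take an actual forward pass, scaled so that $\|z_l\|=1$. By (6), $\|a_p\|\ge2r$ for $l\le p<l+B'$. Let $x$ be a net point nearest to $z_l$. For small $\epsilon_0$, we have $\sum_p\|\tilde z_p-z_p\|\le\delta$, so $\|D_p\tilde z_p\|\ge r$ for all $p$.

At a coordinate without the prescribed strict sign, $|\tilde z_{p,i}|\le|\tilde z_{p,i}-z_{p,i}|$. These coordinates have total norm at most $\delta$, so there are fewer than $2n$ of them.

**Step 2: feasible patterns behave like coin flips.** Call $D$ *exceptional* if more than $\eta N$ of the runs formed from $G_{p+1}D_p$ are not very good.

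Replace each $G_p$ in this stretch by $S_pG_pS_{p-1}$, where the $S_p$ are independent uniform diagonal sign matrices, except that $S_l=S_{l+B'}=I$. This preserves the law of the weights. For fixed $D$, it changes each product only by row and column signs, so it preserves being exceptional. It multiplies the coordinates of $\tilde z$ by independent uniform signs.

A family of at most $nB'$ linear forms on $\mathbb R^n$ takes at most $\sum_{i\le n}\binom{nB'}i\le(eB')^n$ strict sign patterns. So, given the original weights, $D$ is feasible after the sign changes with probability at most
$$\binom{nB'}{2n}(eB')^n\,2^{-n(B'-3)}\le(2eB')^{3n}\,2^{-nB'}.$$

Summing over the $2^{nB'}$ patterns averages over fair coins, for which the $N$ runs are independent. By Lemma A.3,
$$\Pr(\text{some }D\text{ is feasible and exceptional})\le(2eNB)^{3n}\,2^Ne^{-c_B\eta Nn}.$$
This is at most $e^{-n}$ for a large constant $N$ and all large $n$. Finally, reduce $\epsilon_0$ so that very good runs stay good when $G$ is replaced by $W$. ∎

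**Lemma A.5.** *For each $\lambda>1$, there are $c,C,\epsilon_0>0$ such that the following holds with probability at least $1-CHe^{-cn}$. If $\epsilon\le\epsilon_0$, $W\in\mathcal O_k$, $a_k\neq0$ and $k<l\le j\le H$, then*
$$\|\Phi_{j,l}\|^2\le C\lambda^{j-l},\qquad C^{-1}(2/\lambda)^{j-l}\tau_j\le\tau_l\le C(2\lambda)^{j-l}\tau_j,$$
$$\|K_l\|\le C\lambda^{H-l}n\tau_H+C\sum_{p=l}^H\lambda^{p-l}\tau_p .$$

*Proof.* Use Lemma A.3 on good runs and (7) on the others. We have $\log L=o(B)$, and the constants in (7) are absolute. Choose $B$ large and $\eta$ small. By Lemma A.4, every stretch of length $B'=NB$ then satisfies
$$\|\Phi_{l+B',l}\|^2\le\lambda^{B'},\qquad(2/\lambda)^{B'}\tau_{l+B'}\le\tau_l\le(2\lambda)^{B'}\tau_{l+B'},$$
$$\|K_l\|\le\lambda^{B'}\|K_{l+B'}\|+C\tau_{l+B'}.$$
Iterate these bounds, and use (7) for the fewer than $B'$ remaining layers. Finally, $\|K_H\|\le n\tau_H$. ∎

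### A.4 Proof of Theorem 4.2

Choose $\lambda>1$ with $\rho=2/\lambda^2$. The following lemma says that markups pay for all motion.

**Lemma A.6.** *There are $c,C,\epsilon>0$ such that the following holds with probability at least $1-CHe^{-cn}$. Suppose $n\rho^{-(H-k)}\le\omega\le1$ and all labels have norm at most one. Then, almost everywhere along any trajectory in $\mathcal O_k$,*
$$F\le C\omega\bar\Delta_k,\qquad\|\dot W_j\|_F\le C(\bar\Delta_k+\omega)\quad(k<j\le H),\tag{8}$$
$$\tfrac d{dt}\Psi(W_k-G_k)\le C(\bar\Delta_{k-1}+\bar\Delta_k+\omega).\tag{9}$$

*Proof.* We estimate one sample's contribution to $V$ and $F$. If $a_k=0$, then $D_k=0$, and the sample contributes nothing to $F$ or to $V_k,\dots,V_H$. So assume $a_k\ne0$, and put $\tau=\tau_{k+1}$.

Note that $J_j=J_H\Phi_{H,j}$ and $\|J_H\|_F^2=n\tau_H/2$. Lemma A.5 and (7) give
$$\lambda^{j-k}\|K_j\|\le C\tau,\qquad\lambda^{j-k}\|J_j\|^2\le C\omega\tau\qquad(k\le j\le H),\tag{10}$$
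$$\|z_j\|^2+\|a_{j-1}\|^2\le C\lambda^{j-k}\|a_k\|^2\qquad(k<j\le H).\tag{11}$$
These constants do not change when $\epsilon$ is reduced.

Since $\|K_{k+1}\|\le C\tau$, at least $n/(2C)$ diagonal entries of $K_{k+1}$ are at least $\tau/2$. Take $\epsilon\le\beta(1/(2C))$. Lemma A.1 and (F2) give
$$(M_k)_{ii}\ge\tfrac12\sum_j(W_{k+1})_{ji}^2(K_{k+1})_{jj}\ge c\tau,\qquad\text{so}\qquad\Delta_k\ge c\tau\|a_k\|^2.\tag{12}$$

By (10)–(12), $\|f\|^2=\|J_Hz_H\|^2\le C\omega\Delta_k$. For $k<j\le H$, they also give
$$\|g_j\|\,\|a_{j-1}\|\le C\big(\sqrt{\omega\Delta_k}+\Delta_k\big)\le C(\Delta_k+\omega).$$
Averaging over samples and passing to trajectories proves (8).

Layer $k$ needs a separate argument, because it may have very few open gates. Let $S$ be its set of light rows with open gates, and write $a=a_{k-1}$. We claim that
$$\sum_{j\in S}\sum_i(W_k)_{ji}^2a_i^2\ge c\,\frac{|S|}n\,\|a\|^2 .$$
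If $a/\|a\|$ is spread, apply (F2) to each row in $S$, taking $\epsilon\le\beta(\theta_0)$. Otherwise $|S|\ge\gamma n$ by Lemma A.2, and we apply (F2) to each column. This proves the claim.

By (12), $(K_k)_{jj}\ge c\tau$ for $j\in S$. So Lemma A.1 gives $\Delta_{k-1}\ge c\tau\|a\|^2|S|/n$. Also $K_kz_k=K_ka_k$, so (10) and (12) give $\|g_k\|^2\le C\tau(\omega+\Delta_k)$. The signal $g_k$ vanishes at closed gates. Therefore
$$\frac1{\sqrt n}\sum_{j\text{ light}}|g_{k,j}|\,\|a\|\le\sqrt{\frac{|S|}n}\,\|g_k\|\,\|a\|\le C\sqrt{\Delta_{k-1}(\omega+\Delta_k)}\le C(\Delta_{k-1}+\Delta_k+\omega).$$

Rows that are light at $W$ are light nearby, so the averaged inequality passes to trajectories. Almost everywhere,
$$\dot\Psi\le2n^{-1/2}\sum_{j\text{ light}}\|\text{row}_j(\dot W_k)\|.$$
This proves (9). ∎

**Proof of Theorem 4.2.** Let $C\ge1$ and $\epsilon<1$ be as in Lemma A.6. Set
$$\delta=\frac{\epsilon^2}{4C},\qquad k_0=2+\Big\lceil\frac{2(1+\mathcal E)}\delta\Big\rceil,\qquad\omega=n\rho^{-(H-k_0)}.$$
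If the constant in the definition of $T$ is large enough, then $C(1+\mathcal E)\,\omega T\le\delta$ for every $\mathcal E$. Since $T\ge1$, this implies $\omega<1$ and $k_0<H$.

Let $t_1$ be the smaller of $T$ and the first exit time from $\mathcal O_{k_0}$. Before $t_1$, (8) gives
$$P\le\sqrt F\le\sqrt{C\omega\bar Q_1}\le\tfrac12\bar Q_1+\tfrac12C\omega.$$
Integrating (4) for the first layer yields
$$\sum_{l=1}^H\int_0^{t_1}\bar\Delta_l\,dt\le\int_0^{t_1}\bar Q_1\,dt\le\mathcal E+C\omega T\le\mathcal E+1.\tag{13}$$
By the pigeonhole principle, some $k\in\{2,\dots,k_0\}$ has $\int_0^{t_1}(\bar\Delta_{k-1}+\bar\Delta_k)\,dt\le\delta$.

Suppose the trajectory first leaves $\mathcal O_k$ at a time $t_2\le t_1$. Integrate (8) and (9) up to $t_2$. At that time, $\Psi(W_k-G_k)$ and every $\|W_j-G_j\|_F$ with $k<j\le H$ are at most $2C\delta=\epsilon^2/2$. So $W(t_2)$ lies in the open set $\mathcal O_k$, a contradiction.

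Thus $W(t_1)\in\mathcal O_k\subset\mathcal O_{k_0}$, which forces $t_1=T$. By (8) and (13),
$$\int_0^TF\,dt\le C\omega(1+\mathcal E)\le1/T.\qquad∎$$

### A.5 Proof of Theorem 4.3

**Part 2.** With probability tending to one, $\mathcal E\le3d$. If $H\le n^2$, apply Theorem 4.2 with $\rho$ so close to 2 that $T\ge n^{\kappa/2}$ for large $n$. If $H>n^2$, then $\Gamma\ge2^n$, and Theorem 4.1 gives the claim.

**Part 1.** Replace $x_s$ by $u_s$ and $W_{H+1}$ by $\sqrt n\,W_{H+1}$. This leaves the outputs and the hidden velocities unchanged. The output layer now obeys
$$\dot W_{H+1}=n\,\mathbb E_s(y-f)a_H^\top.$$
Put $\sigma=\kappa/5$, and write $X\lesssim Y$ for $X\le n^{o(1)}Y$. A superscript $0$ denotes an initial value. All events below have probability tending to one.

**Step 1: uniform bounds.** Let $\mathcal B$ be the set of weights whose hidden layers are each at Frobenius distance less than $n^{-2\sigma}$ from their initial values. Apply Lemma A.5 with $k=2$, letting $\lambda\to1$ slowly enough that $C$ and $1/\epsilon_0$ are $n^{o(1)}$ and the failure probability tends to zero. Use the one-step upper bounds for the first two layers.

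Since $2^H\le n^{1-\kappa}$, all weights in $\mathcal B$ with $\|W_{H+1}\|_F\lesssim1$ satisfy
$$\|\Phi_{q,p}\|\lesssim1,\qquad\|K_l\|\lesssim1,\qquad\tau_l\lesssim n^{-5\sigma}.\tag{14}$$
These bounds are trivial when $a_2=0$. Integrating along segments shows that $z_l$ and $f$ are $n^{o(1)}$-Lipschitz in the hidden weights on $\mathcal B$.

**Step 2: the initial features.** A Gaussian ReLU layer maps a pair of unit vectors with inner product $t$ to a pair with expected inner product $\psi(t)$, where (Cho and Saul, 2009)
$$\psi(1)=1,\qquad\psi'(t)=\tfrac12+\tfrac1\pi\arcsin t.$$
The function $\psi$ is 1-Lipschitz. By Bernstein's inequality, all $\|a_l^0\|$ are within $n^{-1/2+o(1)}$ of one. All correlations are equally close to the corresponding iterates of $\psi$.

For $t<1$, we have $\psi(t)<1$ and $\psi(t)\le t+C(1-t)^{3/2}$. Hence the correlations of distinct samples in every hidden layer lie in $[0,1-c/\log^2n]$.

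The Taylor coefficients of $\psi$ are nonnegative, and the coefficient of even order $j\ge2$ is at least $cj^{-5/2}$. Take an even $j$ of order $\log^3n$. The $j$th entrywise power of the correlation matrix of layer $H-1$ is $I+o(1)$, and all entrywise powers are positive semidefinite. So the Gram matrix of the vectors $a_H^0$ has least eigenvalue at least $c(\log n)^{-15/2}$. By Step 1, throughout $\mathcal B$, the Gram matrix of the vectors $a_H$ has least eigenvalue at least $m(\log n)^{-8}$.

**Step 3: no neuron is initially prominent.** For $p<q\le H$ and a neuron $i$ of layer $p$, put $v_q=\Phi_{q,p+1}W_{p+1}e_i$. Given the earlier layers, $z_q^0$ and $v_q^0$ each have independent Gaussian entries. Thus, uniformly in all indices and samples,
$$\|z_l^0\|_\infty,\ \|v_q^0\|_\infty\lesssim n^{-1/2},\qquad\#\{j:|z^0_{l,j}|\le n^{-1/2-\sigma}\}\lesssim n^{1-\sigma}.\tag{15}$$
For any samples $s,s'$, we also have
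$$\big|\langle a_H^0(s'),\,D_H^0(s)v_H^0(s)\rangle\big|\lesssim n^{-1/2}.\tag{16}$$

To prove (16), let $\Pi$ project onto the span of $a_p^0(s)$ and $a_p^0(s')$. The inner product has the form $\langle b,G_{p+1}e_i\rangle$. Here $\|b\|\lesssim1$, and $b$ depends on $G_{p+1}$ only through $G_{p+1}\Pi$. Step 2 and (15) give $\|\Pi e_i\|\lesssim n^{-1/2}$. The contribution of $(I-\Pi)e_i$ is conditionally a centered Gaussian with variance at most $2\|b\|^2/n$. A union bound proves (16).

**Step 4: markups stay small.** Put $r=\sqrt{2\ell}$. Stop the trajectory when it leaves $\mathcal B$ or when $n\int_0^tr$ reaches $(\log n)^9$. Before then,
$$\Big\|W_{H+1}-\sum_s\alpha_s\,a_H^0(s)^\top\Big\|_F\lesssim n^{-2\sigma}\quad\text{for some vectors }\alpha_s\text{ with }\|\alpha_s\|\lesssim1.\tag{17}$$
In particular, (14) applies. The estimates in this step hold in a neighborhood of the current weights, so they pass to trajectories.

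Since $\|z_l-z_l^0\|\lesssim n^{-2\sigma}$, (15) shows that at most $n^{1-\sigma+o(1)}$ gates of each layer have changed. Hence $(D_q-D_q^0)v_q^0$ has norm $\lesssim n^{-\sigma/2}$, and so does $(A_q-A_q^0)v_q^0$ for $q<H$. Iterating
$$v_{q+1}-v_{q+1}^0=A_q(v_q-v_q^0)+(A_q-A_q^0)v_q^0$$
and using (14) gives $\|v_q-v_q^0\|\lesssim n^{-\sigma/2}$.

Let $\Lambda_q=\frac12\operatorname{diag}K_q$. For any vectors $v,v^0$,
$$v^\top\Lambda_qv\le2\|v^0\|_\infty^2\operatorname{tr}\Lambda_q+2\|v-v^0\|^2\|\Lambda_q\|.\tag{18}$$
Unrolling (1) and using (14)–(18) gives, for $p<H$,
$$(M_p)_{ii}=\|W_{H+1}D_Hv_H\|^2+\sum_{q=p+1}^Hv_q^\top\Lambda_qv_q\lesssim n^{-\sigma}.$$
For $p=H$, the same bound follows from (15) and (17). Therefore $\|\Lambda_p\|\lesssim n^{-\sigma}$ for all $p$.

Apply (18) once more, now to $a_p$ and $a_p^0$. It gives
$$\Delta_p=a_p^\top\Lambda_pa_p\lesssim n^{-5\sigma}+n^{-4\sigma}n^{-\sigma}\lesssim n^{-5\sigma}.$$

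Write $g_l=J_l^\top(y-f)-(K_l-J_l^\top J_l)z_l$. Since $0\preceq K_l-J_l^\top J_l\preceq K_l$, the second term has squared norm at most $\|K_l\|\sum_{p\ge l}\Delta_p$. Consequently,
$$\|\dot W_l\|_F\lesssim r+n^{-5\sigma/2}\qquad(l\le H).\tag{19}$$

**Step 5: the loss falls and stays small.** Combine the Gram bound of Step 2, the Lipschitz bound of Step 1, and (19). Almost everywhere before the stopping time,
$$\dot r\le-\tfrac12n(\log n)^{-8}\,r+n^{-5\sigma/2+o(1)}.$$
Since $r(0)\le1$,
$$r(t)\le\exp\big(-\tfrac12nt(\log n)^{-8}\big)+n^{-1-5\sigma/2+o(1)}.\tag{20}$$

For $t\le n^{\sigma/4}$, this gives $n\int_0^tr\le2(\log n)^8+o(1)$. By (19), each hidden layer has moved by at most $n^{-9\sigma/4+o(1)}$. Neither stopping condition can therefore be met by time $n^{\sigma/4}=n^{\kappa/20}$. For large $n$, (20) gives $\ell\le n^{-2}$ on $[1,n^{\kappa/20}]$. ∎
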